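# Same-as is intractable under every regular prior, if NC¹ contains pseudorandom functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tractable logic need not have a tractable probabilistic version. The probabilistic description logic P-CLASSIC omits one constructor of CLASSIC, the path equality same-as, because it conflicts with the independence assumptions of the semantics. We show that the obstacle remains when those assumptions are abandoned. Call a distribution *regular* if it gives positive probability to every satisfiable description. Assuming pseudorandom functions in NC¹ secure against polynomial-size circuits, we prove that *no* regular distribution supports polynomial time probabilistic subsumption with same-as. Two attributes and one primitive concept, with its negation, suffice. On queries of size $N$, one cannot even distinguish conditional probabilities below $2^{-N^{1-\varepsilon}}$ from those above $1-2^{-N^{1-\varepsilon}}$. The distribution is fixed in advance and need not be computable, and its positive probabilities may be arbitrarily small. We also show that the exponent $1-\varepsilon$ cannot be raised above 1, and that the theorem fails for a single attribute and for acyclic equalities.

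## 1 Introduction

Description logics restrict first-order logic in order to make reasoning efficient. A natural hope is that this efficiency can survive the addition of probabilities, provided that the distribution is chosen with care. Koller, Levy and Pfeffer (1997) pursued this hope for CLASSIC, whose subsumption problem is solvable in polynomial time (Borgida and Patel-Schneider 1994). Their language, P-CLASSIC, uses Bayesian networks to generate an individual and, recursively, its fillers. It answers *probabilistic subsumption* queries $\Pr(D\mid C)$, which measure the overlap between two descriptions.

One constructor was left out. The description $(\text{same-as}\ u\ v)$ says that two chains of attributes lead to the same individual, for example that a person's father's wife is that person's mother. Such coincidences are incompatible with independently generated fillers. This leaves open whether some other semantics could accommodate them. There are many candidates. Fillers could be drawn from a population of unknown size, as in BLOG (Milch *et al.* 2005), or from a nonparametric prior on automata (Pfau *et al.* 2010). One could also design a distribution for the sole purpose of making inference easy.

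In this paper, we treat all candidates at once. We ask only that the distribution be *regular*, meaning that whatever the logic considers possible has positive probability. Some condition of this kind is needed, since same-as is trivial if every coincidence is declared impossible. Under a standard cryptographic assumption, we prove that probabilistic subsumption is intractable for every regular distribution, even if we only want to distinguish "almost certainly" from "almost certainly not". Under that assumption, then, CLASSIC is a tractable logic with no tractable regular probabilistic version.

The proof turns an inference algorithm into a means of producing more probability than exists. We construct descriptions that store bit strings, and we use path equalities to compute with the stored bits. A description storing a short string then entails that one of two long strings is stored. One of these is a pseudorandom expansion of the short string, and the other is a truly random decoy. An efficient algorithm cannot tell which is which, so about half the time it declares the decoy plausible. If the algorithm is correct, a constant fraction of *all* long strings must inherit probability from the short ones. The descriptions of long strings have the same form as those of short strings, so the step can be repeated. Eventually, a family of disjoint descriptions has total probability greater than 1.

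The classical lower bounds for probabilistic inference (Cooper 1990; Dagum and Luby 1993) construct hard distributions, whereas here the distribution is not ours to choose. The closest earlier work concerns learning. Finding a smallest automaton consistent with data is NP-hard, even approximately (Gold 1978; Pitt and Warmuth 1993), and Hirahara (2022) proved NP-hardness for smallest consistent programs. Predicting automata is cryptographically hard (Kearns and Valiant 1994). Cohen and Hirsh (1994) transferred this last result to the learning of CLASSIC descriptions, by encoding automata with same-as.

These results concern a fixed measure of size. If every $s$-state automaton has probability at least $2^{-\mathrm{poly}(s)}$, then inference yields a predictor by the weighted majority argument (Littlestone and Warmuth 1994), and hardness follows from Kearns and Valiant. Such a bound is a real restriction: P-CLASSIC itself gives some descriptions doubly exponentially small probability. Without it, hardness of learning does not imply hardness of inference. Acyclic automata are already hard to predict, yet acyclic descriptions admit a distribution with efficient approximate inference (Proposition 5.1).

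We borrow three tools: Barrington's (1989) simulation of circuits by permutations, the leftover hash lemma (Håstad *et al.* 1999), and the repeated use of a generator, familiar from Goldreich *et al.* (1986). Our use of an algorithm that chooses between two alternatives resembles Selman's (1979) selectors. The new ingredients are the decoy construction and the argument that iterates it against an arbitrary distribution.

## 2 The Language

We first describe the fragment of the logic that we need, and then the distributions and the inference task.

### 2.1 The Description Logic

The vocabulary consists of one primitive concept $A$ and two attributes $a,b$. These are ordinary CLASSIC attributes, such as *father*. Unlike those of P-CLASSIC, their fillers are not confined to a prespecified finite set. A *path* is a word over $\{a,b\}$. Descriptions are given by the following grammar, where $u,v$ are paths:

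$$C,D\ \rightarrow\ \forall u.A\ \mid\ \forall u.\neg A\ \mid\ (\text{same-as}\ u\ v)\ \mid\ C\sqcap D .$$

The size $|C|$ is the number of symbols in $C$, with all paths written out.

An interpretation $I$ consists of a nonempty domain, a subset $A^I$, and two total functions interpreting $a$ and $b$. We write $d\cdot u$ for the individual reached from $d$ along $u$. The individual $d$ satisfies $\forall u.A$ if $d\cdot u\in A^I$, and satisfies $\forall u.\neg A$ otherwise. It satisfies $(\text{same-as}\ u\ v)$ if $d\cdot u=d\cdot v$. A pair $(I,d)$ in which $d$ satisfies every conjunct of $C$ is a *model* of $C$. We write $C\sqsubseteq D$ if every model of $C$ is a model of $D$.

We use some standard facts about congruence closure (Nelson and Oppen 1980). A *right congruence* is an equivalence on paths that is preserved by appending letters. Let $\sim_C$ be the least right congruence containing the same-as pairs of $C$. The classes of the prefixes of the paths in $C$ form the *description graph*, which can be computed in polynomial time. The remaining classes form trees attached at the missing edges of this graph.

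The description $C$ is satisfiable exactly when it has no conjuncts $\forall u.A$ and $\forall v.\neg A$ with $u\sim_C v$. In that case, directing the missing edges to one new individual gives a model with at most $|C|+2$ individuals.

### 2.2 The Probabilistic Component

**Definition 2.1:** A *prior* $\mu$ is a probability distribution over pairs $(I,d)$ in which the models of each description $C$ form an event. We write $\mu(C)$ for the probability of this event, and put $\Pr(D\mid C)=\mu(C\sqcap D)/\mu(C)$. The prior is *regular* if $\mu(C)>0$ for every satisfiable $C$. ∎

This covers both of Halpern's (1990) readings of probability: a random individual in a fixed interpretation, and a random interpretation. We assume nothing about how $\mu$ is represented.

We prove hardness for a very weak inference task. A *query* is a pair $(C,u)$, and its size is $N=|C|+|u|$. Its two possible answers are
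$$D_1=\forall u.A,\qquad D_0=\forall u.\neg A .$$

**Definition 2.2:** Let $0<\varepsilon<1$. The *$\varepsilon$-gap problem* for $\mu$ is the following. Given a query with $\mu(C)>0$, output a bit $\iota$ such that
$$\Pr(D_\iota\mid C)>2^{-N^{1-\varepsilon}} .$$
An *$\varepsilon$-selector* for $\mu$ is a family of polynomial-size circuits that solves this problem. When $\mu(C)=0$, its output may be either bit. ∎

The output is thus constrained only when one answer has probability at least $1-2^{-N^{1-\varepsilon}}$. A bounded-error randomized polynomial time algorithm for the problem yields a selector, by taking majorities and fixing the random bits (Adleman 1978).

Our complexity assumption is the following. Circuits use constants, NOT gates and binary AND gates. Logarithms are to base 2.

**Assumption 2.3:** *There is a constant $c$ with the following property. For every positive integer $K$ and all sufficiently large $k$, there are a distribution $\kappa_k$ on $\{0,1\}^k$ and a map $G_k:\{0,1\}^k\to\{0,1\}^{k^K}$ such that:*

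1. *each output bit of $G_k$ has a circuit of depth at most $c\log k$;*
2. *for every polynomial $p$, the largest advantage with which a circuit of size $p(k)$ distinguishes $G_k(s)$, for $s\sim\kappa_k$, from a uniform string tends to 0 as $k\to\infty$.*

The assumption holds if NC¹ contains pseudorandom functions secure against polynomial-size circuits. We let $s$ be the key, and let $G_k(s)$ list the values of the function at $k^K$ fixed points. Since $\kappa_k$ is arbitrary, the key may include precomputed data. Such functions exist if factoring Blum integers, or the decisional Diffie–Hellman problem, is hard for polynomial-size circuits (Naor and Reingold 2004).

## 3 Computing with Descriptions

A description can name five individuals and assert that certain paths permute them. It can store a bit by asserting that a path either fixes all five or rotates them. Concatenating paths multiplies the permutations, and this allows us to compute with the stored bits.

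Let $\mathsf A_5$ be the group of even permutations of $[5]=\{1,\dots,5\}$, acting on the right. Let $\sigma=(1\,2\,3\,4\,5)$.

**Definition 3.1:** A *layout* $\Phi$ of *width* $n$ consists of nonempty paths
$$\alpha_x\ \ (x\in[5]),\qquad v_g\ \ (g\in\mathsf A_5),\qquad w_j\ \ (1\le j\le n).$$
The paths $\alpha_x$ are its *anchors*. It is an *$S$-layout* if its width and the lengths of all its paths are at most $S$.

For $y\in\{0,1\}^n$, let $E_\Phi(y)$ be the conjunction, over all $x$, $g$ and $j$, of
$$(\text{same-as}\ \ \alpha_xv_g\ \ \alpha_{xg})\qquad\text{and}\qquad(\text{same-as}\ \ \alpha_xw_j\ \ \alpha_{x\sigma^{y_j}}).$$
The description that *stores* $y$ is
$$\mathrm{Store}_\Phi(y)=E_\Phi(y)\sqcap\forall\alpha_1.A\sqcap\forall\alpha_2.\neg A .\qquad∎$$

We say that a path $p$ *acts as* $g$ in $(I,d)$ if $d\cdot\alpha_xp=d\cdot\alpha_{xg}$ for all $x$. If $p$ acts as $g$ and $q$ acts as $g'$, then $pq$ acts as $gg'$. The description $E_\Phi(y)$ says that each $v_g$ acts as $g$ and each $w_j$ acts as $\sigma^{y_j}$.

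The difference between $E_\Phi$ and $\mathrm{Store}_\Phi$ is important. Suppose that all anchors lead to one individual, which is fixed by every $v_g$ and $w_j$. Then $E_\Phi(y)$ holds for every $y$ at once. The two additional conjuncts of $\mathrm{Store}_\Phi(y)$ prevent this collapse.

**Lemma 3.2:** *For every layout $\Phi$, the descriptions $\mathrm{Store}_\Phi(y)$ are pairwise disjoint. For every $n$, there is a layout of width $n$, with paths of length $\lceil\log(n+65)\rceil$, for which all $2^n$ of them are satisfiable.*

**Proof:** In a model of $\mathrm{Store}_\Phi(y)$, the individual $d\cdot\alpha_1w_j$ belongs to $A$ exactly when $y_j=0$. The model therefore determines $y$.

For the second claim, let the $n+65$ paths of the layout be distinct words of length $\ell=\lceil\log(n+65)\rceil$. Take six complete binary trees of depth $\ell-1$, with roots $\rho_0,\dots,\rho_5$. By choosing the edges that leave the leaves, we can prescribe independently where each word of length $\ell$ leads from each root. Set
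$$\rho_0\cdot\alpha_x=\rho_x,\qquad \rho_x\cdot v_g=\rho_{xg},\qquad \rho_x\cdot w_j=\rho_{x\sigma^{y_j}},$$
and direct the remaining edges to $\rho_0$. With $d=\rho_0$ and $A^I=\{\rho_1\}$, this is a model of $\mathrm{Store}_\Phi(y)$. ∎

The next lemma is Barrington's construction, expressed with paths.

**Lemma 3.3:** *There is an absolute constant $B$ with the following property. Let $\Phi$ be a layout of width $n$, let $h:\{0,1\}^n\to\{0,1\}$ have a circuit of depth $t$, and let $g\in\mathsf A_5$. Then there is a path $[h,g]$, a concatenation of at most $B4^t$ paths of $\Phi$, that acts as $g^{h(y)}$ in every model of $E_\Phi(y)$, for every $y$.*

**Proof:** We use induction on $t$. For a constant function, use $v_g$ or $v_{\mathrm{id}}$.

Since $\mathsf A_5$ is finite and simple, each $g$ is a product $\prod_i q_i^{-1}\sigma q_i$ of a bounded number of conjugates of $\sigma$. For the variable $y_j$, use the path $\prod_i v_{q_i^{-1}}w_jv_{q_i}$. These cases determine $B$.

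For negation, put $[\neg h,g]=v_g\,[h,g^{-1}]$.

For conjunction, we use the fact that every element of $\mathsf A_5$ is a commutator in $\mathsf A_5$ (Miller 1899). Write $g=pqp^{-1}q^{-1}$ and put
$$[h\wedge h',g]=[h,p]\,[h',q]\,[h,p^{-1}]\,[h',q^{-1}].$$
This acts as $g$ if both functions are 1, and as the identity otherwise. Each gate multiplies the number of concatenated paths by at most 4. ∎

Note that $[h,g]$ does not depend on $y$. We can write it down without knowing which string is stored.

## 4 The Complexity of Inference

We can now state the main result.

**Theorem 4.1:** *Under Assumption 2.3, no regular prior has an $\varepsilon$-selector, for any $0<\varepsilon<1$. In particular, no regular prior has a bounded-error randomized polynomial time algorithm for its $\varepsilon$-gap problem.*

It follows from a stronger statement, which applies to all priors. A tractable prior must give probability *exactly zero* to almost all of the satisfiable descriptions in Lemma 3.2.

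**Theorem 4.2:** *Suppose that Assumption 2.3 holds and that a prior $\mu$ has an $\varepsilon$-selector. For every $\eta>0$ there is an $S^*$ such that, for all $S\ge S^*$ and every $S$-layout $\Phi$, fewer than $2^{S^\eta}$ strings $y$ satisfy $\mu(\mathrm{Store}_\Phi(y))>0$.*

We first construct the queries and establish their logical properties. We then determine what a selector's answers imply about $\mu$.

### 4.1 The Decoy Construction

From one layout we build two wider ones. A hidden bit $\beta$, computed from the stored string, determines which of them is active. The active layout stores the output of a generator. The other collapses to a single individual, so its equalities hold for any string whatsoever. The construction is shown in Figure 1.

---

**Procedure BuildQuery**$(\Phi,G,M,r,z^0,z^1)$

*Input:* a layout $\Phi$ of width $n$; a map $G:\{0,1\}^k\to\{0,1\}^m$; a matrix $M\in\mathbb F_2^{(k+1)\times n}$; a vector $r\in\mathbb F_2^{k+1}$; strings $z^0,z^1\in\{0,1\}^m$.

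1. Define $s(y)\in\{0,1\}^k$ and $\beta(y)\in\{0,1\}$ by $(s(y),\beta(y))=My+r$.

2. For $i\in\{0,1\}$, let $h_i(y)=1$ exactly when $\beta(y)=i$. For $1\le j\le m$, let $h_{i,j}(y)=h_i(y)\wedge G(s(y))_j$.

3. Choose $g_{i,x}\in\mathsf A_5$ taking $i+1$ to $x$. Using Lemma 3.3 for $\Phi$, define layouts $\Phi^0,\Phi^1$ of width $m$ by
$$\alpha^i_x=\alpha_{i+1}\,[h_i,g_{i,x}],\qquad v^i_g=[h_i,g],\qquad w^i_j=[h_{i,j},\sigma].$$

4. Return $(C,u)$, where $u=\alpha^1_1$ and
$$C=E_{\Phi^0}(z^0)\sqcap E_{\Phi^1}(z^1)\sqcap\forall\alpha^0_1.A\sqcap(\text{same-as}\ \alpha^0_2\ \alpha^1_1)\sqcap\forall\alpha^1_2.\neg A .$$

*Figure 1: Procedure BuildQuery. The layouts $\Phi^0,\Phi^1$ do not depend on $z^0,z^1$.*

---

**Lemma 4.3:** *The query returned by BuildQuery has the following properties.*

*(a) For $i=0,1$, we have $C\sqcap D_i\sqsubseteq\mathrm{Store}_{\Phi^i}(z^i)$.*

*(b) If $z^{\beta(y)}=G(s(y))$, then $\mathrm{Store}_\Phi(y)\sqsubseteq C$, whatever the other string is.*

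**Proof:** (a) In a model of $C$, the paths $u$, $\alpha^0_2$ and $\alpha^1_1$ lead to the same individual. If it is outside $A$, we obtain $\forall\alpha^0_2.\neg A$, the only conjunct of $\mathrm{Store}_{\Phi^0}(z^0)$ missing from $C$. If it is in $A$, we obtain $\forall\alpha^1_1.A$, the only missing conjunct of $\mathrm{Store}_{\Phi^1}(z^1)$.

(b) Take a model of $\mathrm{Store}_\Phi(y)$, and write $d_x=d\cdot\alpha_x$. We apply Lemma 3.3 to each of the new layouts.

For $i=\beta(y)$, we have $d\cdot\alpha^i_x=d_x$. The path $v^i_g$ acts as $g$, and $w^i_j$ acts as $\sigma^{G(s(y))_j}$. Hence $E_{\Phi^i}(z^i)$ holds.

For $i\ne\beta(y)$, all bracketed paths in the definition of $\Phi^i$ act as the identity. Every anchor of $\Phi^i$ therefore leads to $d_{i+1}$, and this individual is fixed by every $v^i_g$ and $w^i_j$. Hence $E_{\Phi^i}(z^i)$ holds for any $z^i$.

It remains to check the last three conjuncts of $C$. The relevant anchors lead to the following individuals.

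| | $\alpha^0_1$ | $\alpha^0_2$ | $\alpha^1_1$ | $\alpha^1_2$ |
|---|---|---|---|---|
| $\beta(y)=0$ | $d_1$ | $d_2$ | $d_2$ | $d_2$ |
| $\beta(y)=1$ | $d_1$ | $d_1$ | $d_1$ | $d_2$ |

Since $d_1\in A^I$ and $d_2\notin A^I$, the three conjuncts hold in both cases. ∎

### 4.2 Transferring Probability

The next lemma passes from one layout to a wider one. The number of probable strings grows much faster than their probability falls. It is essential that the threshold $S^*$ does not depend on the probability $\tau$.

**Lemma 4.4:** *Suppose that Assumption 2.3 holds, that $\mu$ has an $\varepsilon$-selector, and that $0<\eta\le1/2$. There are integers $K\ge2$ and $S^*$ such that the following holds for every integer $S\ge S^*$ and every real $\tau>0$.*

*Let $\Phi$ be an $S$-layout with $\mu(\mathrm{Store}_\Phi(y))\ge\tau$ for at least $2^{S^\eta}$ strings $y$, and let $m=S^K$. Then there is an $m$-layout $\Phi'$ of width $m$ such that*
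$$\mu(\mathrm{Store}_{\Phi'}(z))\ \ge\ \tau\,2^{-m^{1-\varepsilon^2}}$$
*for at least $2^m/3$ strings $z$.*

**Proof:** Let $n$ be the width of $\Phi$, and let $H$ be the set of strings $y$ in the hypothesis. Put $k=\lfloor S^\eta/3\rfloor$, so that $|H|\ge2^{3k}$.

*Parameters.* For any fixed $K$, the number $m=S^K$ is bounded by a polynomial in $k$. After discarding surplus output bits, Assumption 2.3 therefore supplies a generator $G:\{0,1\}^k\to\{0,1\}^m$ and a key distribution $\kappa$, once $S$ is large. Each output bit has depth at most $c\log S$.

Each bit of $My+r$ is a parity of at most $S$ variables and a constant, and so has depth $O(\log S)$. The functions $h_i$ and $h_{i,j}$ thus have circuits of depth at most $c'\log S$, where $c'$ depends only on $c$. We use these circuits in BuildQuery.

Put $\gamma=2c'+2$. By Lemma 3.3, for large $S$ every path of $\Phi^0$ and $\Phi^1$ has length at most
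$$S\,(1+BS^{2c'})\le S^\gamma .$$
The description $C$ has $O(m)$ conjuncts, each of size $O(S^\gamma)$. For large $S$, the query therefore has size $N\le mS^{\gamma+1}$.

Since $\gamma$ does not depend on $K$, we may fix an integer $K\ge(\gamma+1)/\varepsilon$. Then $\Phi^0$ and $\Phi^1$ are $m$-layouts, and
$$N\le m^{1+\varepsilon},\qquad N^{1-\varepsilon}\le m^{1-\varepsilon^2}.\tag{1}$$

*The experiment.* Choose the following independently: a key $s\sim\kappa$, a uniform $y\in H$, a uniform matrix $M$, a uniform bit $\beta$, and a uniform decoy $z\in\{0,1\}^m$. Set
$$r=My+(s,\beta),\qquad z^\beta=G(s),\qquad z^{1-\beta}=z .$$
Run BuildQuery, and let $\iota$ be the selector's answer.

By the choice of $r$, we have $s(y)=s$ and $\beta(y)=\beta$. Lemma 4.3(b) shows that every outcome satisfies
$$\mu(C)\ge\mu(\mathrm{Store}_\Phi(y))\ge\tau .$$
In particular $\mu(C)>0$, so the selector's guarantee applies. By Lemma 4.3(a) and (1), every outcome also satisfies
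$$\mu(\mathrm{Store}_{\Phi^\iota}(z^\iota))\ \ge\ \mu(C)\Pr(D_\iota\mid C)\ \ge\ \tau\,2^{-m^{1-\varepsilon^2}}.\tag{2}$$

*The selector often chooses the decoy.* We claim that $\iota\ne\beta$ with probability at least $1/3$, once $S$ is large. To see this, we modify the experiment twice. In the modified experiments we use only the size of the selector, and not its correctness.

First, replace $My$ by an independent uniform vector. For distinct $y,y'$, the equality $My=My'$ has probability $2^{-(k+1)}$ over $M$. The leftover hash lemma therefore bounds the statistical distance of $(M,My)$ from uniform by
$$\tfrac12\sqrt{2^{k+1}/|H|}\ \le\ 2^{-k}.$$
The query depends on $y$ only through $My$, so the probability of $\iota\ne\beta$ changes by at most $2^{-k}$. After this replacement, $r$ is uniform and independent of $(M,s,\beta,z)$. In particular, $s$ is independent of $(M,r,\beta,z)$.

Second, replace $G(s)$ by an independent uniform string. Fix $(M,r,\beta,z)$. Consider the circuit that takes $z^\beta$ as input, writes down the query, runs the selector, and tests whether $\iota\ne\beta$. The two layouts are built into this circuit. By (1), its size is bounded by a polynomial in $k$ that does not depend on $\Phi$, $H$, $\tau$ or the fixed values. By Assumption 2.3, this replacement changes the probability by $o(1)$ as $S\to\infty$, uniformly in all those data.

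After both replacements, $(M,r,z^0,z^1)$ is independent of $\beta$. Hence so is $\iota$, and $\iota\ne\beta$ has probability exactly $1/2$. The claim follows, with a threshold $S^*$ independent of $\Phi$, $H$ and $\tau$.

*Choosing the new layout.* Return to the original experiment. When $\iota\ne\beta$, the string $z^\iota$ is the decoy $z$. By (2), with probability at least $1/3$,
$$\mu(\mathrm{Store}_{\Phi^{1-\beta}}(z))\ \ge\ \tau\,2^{-m^{1-\varepsilon^2}}.$$
The layout $\Phi^{1-\beta}$ is determined by $(M,r,\beta)$, and $z$ is uniform and independent of this triple. For some value of the triple, the inequality therefore holds for at least a third of all $z$. Let $\Phi'$ be the corresponding layout. ∎

**Proof of Theorem 4.2:** Decreasing $\eta$ strengthens the claim, so assume $\eta\le1/2$. Take $K$ and $S^*$ from Lemma 4.4. Enlarge $S^*$ so that $S^*\ge2$ and $2^m/3\ge2^{m^\eta}$ for all $m\ge S^*$.

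Suppose that, for some $S_0\ge S^*$, an $S_0$-layout stores at least $2^{S_0^\eta}$ strings with positive probability. There are finitely many such strings, so the least of their probabilities is a real number $\tau_0>0$.

The conclusion of Lemma 4.4 implies its hypothesis with $m$ in place of $S$, so we can apply the lemma repeatedly. Put $S_i=S_0^{K^i}$. After $i\ge1$ applications, we have a layout that stores at least $2^{S_i}/3$ strings, each with probability at least
$$\tau_0\prod_{j=1}^i2^{-S_j^{1-\varepsilon^2}}\ \ge\ \tau_0\,2^{-iS_i^{1-\varepsilon^2}} .$$
These descriptions are pairwise disjoint by Lemma 3.2. Hence
$$1\ \ge\ \frac{\tau_0}{3}\;2^{\,S_i-iS_i^{1-\varepsilon^2}} .$$
Since $i=O(\log\log S_i)$, the right side tends to infinity with $i$. This is a contradiction. ∎

**Proof of Theorem 4.1:** For large $S$, Lemma 3.2 gives an $S$-layout with $2^S$ satisfiable descriptions $\mathrm{Store}_\Phi(y)$. A regular prior gives all of them positive probability. By Theorem 4.2 with $\eta=1/2$, it has no $\varepsilon$-selector. ∎

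The usual inference tasks are at least as hard as the gap problem. So is Gold's (1967) method of adopting the first consistent hypothesis in a list, however the list is ordered.

**Corollary 4.5:** *Under Assumption 2.3, none of the following tasks has a bounded-error randomized polynomial time algorithm.*

*(a) For any fixed regular prior and $\delta>0$: approximate $\Pr(D\mid C)$, for satisfiable $C$, within additive error $1/2-\delta$.*

*(b) For any fixed regular prior and $0<\varepsilon<1$: approximate $\mu(C)$ within a factor $2^{|C|^{1-\varepsilon}}$, even with the output in floating point.*

*(c) For any fixed enumeration of the finite pairs $(I,d)$ up to isomorphism: given a satisfiable $C$ and a path $u$, decide whether the first model of $C$ satisfies $\forall u.A$.*

**Proof:** Each algorithm would solve a gap problem on all sufficiently large queries. The finitely many others can be tabulated.

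For (a), compare the estimate of $\Pr(D_1\mid C)$ with $1/2$. The chosen answer has conditional probability at least $\delta$.

For (b), choose the larger of the estimates of $\mu(C\sqcap D_0)$ and $\mu(C\sqcap D_1)$. The chosen answer has conditional probability at least $2^{-O(N^{1-\varepsilon})}$, which solves the $\varepsilon/2$-gap problem.

For (c), give the $i$th pair probability $2^{-i}$. This prior is regular, because satisfiable descriptions have finite models. Conditional on $C$, the first model of $C$ has probability at least $1/2$. ∎

## 5 Discussion and Extensions

We now examine how far the theorem extends and which of its conditions are necessary. The propositions in this section do not use Assumption 2.3.

### 5.1 The Underlying Description Logic

Theorem 4.1 applies to any language containing our fragment. CLASSIC itself has no negation, but $A$ and $\neg A$ can be replaced by $(\ge1\ R)$ and $(\le0\ R)$. Our descriptions can also be read as conjunctions of ground literals, with one constant, two unary functions, one unary predicate and equality. The theorem therefore holds for this elementary fragment of first-order logic as well.

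The proof relies on paths that return to an individual already visited, since these allow a stored bit to be read repeatedly. Call $C$ *acyclic* if $u\sim_C uv$ never holds for nonempty $v$. For such descriptions, the theorem fails.

**Proposition 5.1:** *For every $0<\delta<1$, there is a prior that gives positive probability to every satisfiable acyclic $C$, and for which $\Pr(D\mid C)$ can be computed within $\delta$ in polynomial time, for all such $C$ and all $D$.*

**Proof:** Call a right congruence *$L$-bounded* if all paths of length at least $L$ are equivalent. Its *level* is the least such $L$. Each level contains finitely many congruences, and each congruence $\theta$ has a finite number $|\theta|$ of classes. List them as $\theta_1,\theta_2,\dots$ by increasing level and, within a level, by decreasing number of classes.

Choose positive weights $p_i$ that sum to 1 and satisfy $p_{i+1}=\delta\,2^{-|\theta_i|-1}p_i$. Then
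$$\sum_{j>i}p_j\le\delta\,2^{-|\theta_i|}p_i .\tag{3}$$
The prior picks $\theta_i$ with probability $p_i$ and takes its classes as the individuals. It lets $d$ be the class of the empty path, and puts each class into $A$ by an independent fair coin.

Say that $\theta$ *admits* $C$ if it contains $\sim_C$ and does not identify a path required to be in $A$ with one required to be outside $A$. In that case $C$ has probability at least $2^{-|\theta|}$ given $\theta$. Otherwise this probability is 0. By (3), the first congruence that admits $C$ has probability at least $1-\delta$ conditional on $C$.

To find this congruence, form $\theta^L$ from $\sim_C$ by merging all classes that contain a path of length at least $L$. The union of these classes is closed under appending letters. Hence $\theta^L$ is a right congruence, and it is the finest $L$-bounded one containing $\sim_C$. If any $L$-bounded congruence admits $C$, then so does $\theta^L$. The first congruence that admits $C$ is therefore $\theta^L$, for the least $L$ for which it does so.

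Let $\Gamma$ be the description graph of $C$, extended by the $\sim_C$-classes of the prefixes of the paths in $D$. A vertex of $\Gamma$ contains a path of length at least $L$ exactly when $\Gamma$ has a walk of length at least $L$ from the root to that vertex. Since $\Gamma$ is acyclic, no vertex is merged once $L$ reaches the number of vertices. We can thus find the least suitable $L$ in polynomial time.

Finally, given $C$ and $\theta^L$, the probability of $D$ is 0 unless $\theta^L$ admits $C\sqcap D$. If it does, the probability is $2^{-t}$, where $t$ counts the classes whose membership in $A$ is prescribed by $D$ but not by $C$. We return this number. ∎

This prior is artificial. Its purpose is to show that cycles are necessary for Theorem 4.1. The second attribute is necessary too.

**Proposition 5.2:** *For the language with one attribute, there is a regular prior for which $\mu(C)$ can be computed exactly in polynomial time.*

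**Proof:** Choose $t\ge0$ and $p\ge1$ with probability $2^{-t-p-1}$. Starting from $d$, let the attribute follow a tail of length $t$ into a cycle of length $p$. Decide membership in $A$ by fair coins. The reachable part of every finite model has this shape, so the prior is regular.

Given $t$ and $p$, the probability of $C$ is 0 or an easily computed power of $1/2$. If $t+p>|C|$, distinct paths of $C$ lead to distinct individuals, so this probability no longer depends on $t$ and $p$. Thus $\mu(C)$ is a sum of $O(|C|^2)$ explicit terms, together with one term for all remaining pairs. ∎

### 5.2 The Probabilistic Component

The threshold in Definition 2.2 is nearly optimal, and some complexity assumption is unavoidable. A single prior shows both facts. Let $\mu_0$ choose $s\ge1$ with probability $2^{-s}$, and then choose a uniform interpretation on $\{1,\dots,s\}$, with $d=1$.

**Proposition 5.3:** *The prior $\mu_0$ is regular. For every $\varepsilon>0$, its gap problem is solvable in polynomial time if the threshold is lowered to $2^{-N^{1+\varepsilon}}$. If P = NP, its conditional probabilities can be approximated within any fixed additive error in polynomial time.*

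**Proof:** A satisfiable description of size $N$ has a model with $s\le N+2$ individuals. Its probability is therefore at least
$$2^{-2s}s^{-2s}\ \ge\ 2^{-O(N\log N)}.$$
On large queries, any $\iota$ for which $C\sqcap D_\iota$ is satisfiable consequently meets the lowered threshold. Congruence closure finds such an $\iota$.

The same bound shows that domains of size greater than $N^2$ contribute a vanishing fraction of $\mu_0(C)$. For each smaller size, the number of models of $C$ is a #P function. Such functions can be approximated within a factor $1+1/N$ in polynomial time with an oracle from the polynomial hierarchy (Stockmeyer 1983). If P = NP, the oracle can be removed. Taking the ratio of two estimates gives the last claim. ∎

Two limitations should be noted. First, Theorem 4.1 is a worst-case statement. It shows that every efficient algorithm fails on infinitely many queries, but a prior with very small probabilities may postpone those failures to very large sizes. Second, we do not know whether Assumption 2.3 can be replaced by the assumption that NP has no polynomial-size circuits.

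For the design of probabilistic description logics, the results identify what must be given up. Under Assumption 2.3, no choice of independence assumptions or parameters makes unrestricted same-as tractable while keeping every satisfiable description possible. A tractable system must restrict its queries, or else treat some satisfiable descriptions as impossible.
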